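# Exactly Normal Pivots for Sequential Density Estimation under Unknown Stopping Rules of Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping rule N has memory k if the event {N ≤ m} does not depend on the order of the first m − k(m) observations. For i.i.d. observations with a specified law, and summands with a finite fourth moment, we construct one randomized statistic that is exactly standard normal under every rule of memory m^{2/3}. Under these rules it is asymptotically equivalent to the usual standardized sum. Under other rules its error is at most an explicit defect, which we show to be smaller than any power of the sample size for regular fixed-width and boundary-crossing rules with a growing initial sample. For the uniform kernel with a nonrandom bandwidth no law has to be specified, and we obtain randomized confidence sets for the local mean of a density with the same accuracy. If m/(m − k(m)) → ρ, the supremum of the efficiencies of exact statistics is 1/(1 + ¼ log ρ).

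## §1. Introduction

Let X₁, X₂, … be independent p-dimensional random vectors with common law P. When P has a density f, kernel estimators of f(x) come in the Parzen–Rosenblatt form and in recursive forms. The recursive estimator studied by Isogai [16] is

$$f_m(x)=\Big(1-\frac{\gamma}{m}\Big)f_{m-1}(x)+\frac{\gamma}{m}\,h_m^{-p}K\Big(\frac{x-X_m}{h_m}\Big),\qquad 0<\gamma\le1. \tag{1.1}$$

Often the data determine the sample size. Failures may be recorded until a time budget t is spent, or sampling may continue until an interval is short enough. Carroll [5] and Stute [21], following Anscombe [1], obtained asymptotic normality when the sample size N(t), divided by a norming constant, converges in probability to a constant. Isogai [16] used the method of Blum, Hanson and Rosenblatt [4] to allow any positive random limit, and deduced intervals whose coverage tends to the nominal level. These results let the analyst ignore the stopping rule, but only in the limit. Fotopoulos [11] gives polynomial rates of convergence.

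More accurate methods give something up.

- Higher-order corrections [17, 23], resampling [3, 7] and exact group sequential intervals [22] use the form of the rule.
- Confidence sequences [15] are valid under all rules, but they are conservative and wider by an unbounded factor.
- The weighted statistics of adaptive trials [9, 18] are exact for normal data, but are not efficient at all sample sizes.

We show that exactness, efficiency and ignorance of the rule are compatible if the rule forgets the order of old observations. We also determine how much it must forget. The closest precedent that I know for this hypothesis is Pathak [19], who used the exchangeability of all observations but the last to obtain unbiased estimators in fixed-cost sampling.

Let ξ₁, ξ₂, … be standardized i.i.d. summands with partial sums S_m. Our starting point is

$$Y(a,b)=\frac{S_a}{\sqrt a}+\sum_{a<j\le b}(\sqrt j-\sqrt{j-1})\,\xi_j . \tag{1.2}$$

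The average Y(a,b)/√b results from the recursion (1.1), applied to the ξ_j, with gain 1/m up to time a and gain 1 − √(1 − 1/m) afterwards. In effect γ is switched from 1 to ½. The weights are a discrete form of Grenander's weights for the mean of an Ornstein–Uhlenbeck process [14]. They satisfy

$$\operatorname{Cov}(Y(a,b),S_j)=\sqrt j\quad(a\le j\le b),\qquad v(a,b):=\operatorname{Var}Y(a,b)\le 1+\tfrac14\log\frac ba , \tag{1.3}$$

where the inequality follows from (√j − √(j−1))² ≤ ∫_{j−1}^j dx/(4x).

We construct a growing sample that is exactly i.i.d. at each stage, but along which a block version of Y converges almost surely. A rule of short memory cannot distinguish this process from ordinary sampling, so the limit is an exact pivot. The construction is in the spirit of the weak Brownian motions of Föllmer, Wu and Yor [10], which imitate prescribed marginals.

The results are stated in §2. Stopping rules are examined in §3, and the theorems are proved in §4.

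## §2. Main results

A *stopping rule* is an almost surely finite stopping time N ≥ 1 for X₁, X₂, …. Write X^m = (X₁, …, X_m). The symbol Φ denotes the standard normal law and its distribution function.

**Condition G.** The variables ξ_j = g(X_j), where g is a Borel function, satisfy Eξ₁ = 0, Eξ₁² = 1 and Eξ₁⁴ ≤ μ < ∞.

**Definition 1.** Let k(m) ≥ 0. Let 𝓗_m be the σ-field of Borel subsets of (ℝ^p)^m that are invariant under permutations of the coordinates with index at most m − k(m). The *defect* of a stopping rule N is

$$\delta_k(N)=\sum_{m\ge1}\ \min_{A\in\mathcal H_m}\Pr\big(\{N\le m\}\,\triangle\,\{X^m\in A\}\big). \tag{2.1}$$

The rule has *memory k* if δ_k(N) = 0.

The minimum is attained by the set on which the conditional probability of {N ≤ m} given 𝓗_m exceeds ½. Increasing k cannot increase the defect.

**Definition 2.** A *randomized statistic* is a sequence Z_m = z_m(X^m, U), where U is uniform on (0,1) and independent of the observations. It is *exact for memory k* if Z_N has law Φ for every rule N of memory k. Its *efficiency* is then

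$$\big(\max\{0,\ \liminf_{m\to\infty}\kappa_m\}\big)^2,\qquad \kappa_m=E(Z_mS_m)/\sqrt m .$$

**Theorem 1.** *Assume Condition G and put k(m) = (μm²)^{1/3}. There is a randomized statistic, depending only on P, g and μ, such that for every stopping rule N*

$$\sup_{B}\,|\Pr(Z_N\in B)-\Phi(B)|\le\delta_k(N), \tag{2.2}$$

*where B ranges over the Borel sets. Moreover, for n ≥ μ and 0 < ε ≤ 1,*

$$\Pr\Big(N\ge n,\ \Big|Z_N-\frac{S_N}{\sqrt N}\Big|>\varepsilon\Big)\le\delta_k(N)+\frac C\varepsilon\Big(\frac\mu n\Big)^{1/6}\sqrt{\log\frac{en}\mu}, \tag{2.3}$$

*with an absolute constant C.*

**Remark 1.** Since μ ≥ 1, the statistic is exactly normal under every rule of memory m^{2/3}, however small N may be. No convergence of N is assumed, and ξ₁ may be a lattice variable. The statistic is defined by a limit, and we make no claim about the cost of computing it.

Theorem 1 requires P to be specified, as it is under a simple hypothesis. For the uniform kernel this requirement disappears. Let V be a fixed Borel set, and put χ_j = 1{X_j ∈ V} and J_m = χ₁ + … + χ_m. For 0 < α < 1, let D satisfy Φ(D) − Φ(−D) = 1 − α.

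**Theorem 2.** *Let 0 < ε ≤ 1. There are a constant c = c(α, ε) and a set 𝒞 ⊂ (0,1), computed from χ₁, …, χ_N and U alone, with the following properties. For every law P with q = P(V) ∈ (0,1) and every stopping rule N,*

$$|\Pr(q\in\mathcal C)-(1-\alpha)|\le\delta_k(N),\qquad k(m)=\Big(\frac{m^2}{q(1-q)}\Big)^{1/3}. \tag{2.4}$$

*For every sample, 𝒞 is contained in the interval*

$$\big\{q':\ |J_N-Nq'|\le(D+\varepsilon)\sqrt{Nq'(1-q')}+c\big\}. \tag{2.5}$$

**Remark 2.** The rule may use all of each X_j, and not only χ_j. For V = x + [−h, h]^p, the ratio J_N/(N(2h)^p) is the uniform-kernel estimator, and q/(2h)^p is the mean of f over V. Thus 𝒞/(2h)^p covers this mean with probability exactly 1 − α, for every density with 0 < q < 1 and every rule of memory k.

The set 𝒞 need not be an interval, but it lies in the ordinary score interval with D increased by ε and a bounded correction to the count. Passing from the local mean to f(x) requires a bias bound, as it does for a fixed sample size.

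The next theorem gives the exact price of a longer memory.

**Theorem 3.** *Assume Condition G.*

*(i) Suppose that 0 ≤ k(m) < m and m/(m − k(m)) → ρ ∈ [1, ∞]. The supremum of the efficiencies of the statistics that are exact for memory k is*

$$\frac1{1+\frac14\log\rho}. \tag{2.6}$$

*An exact statistic of efficiency one exists if and only if ρ = 1, that is, k(m) = o(m).*

*(ii) If a statistic is exact for memory 0 and each z_m is symmetric in the observations, then κ_m → 0.*

**Remark 3.** Under any given rule, the unordered sample is sufficient. Part (ii) shows that a useful exact pivot must nevertheless use the order when the rule is unknown. For the effect of stopping rules on higher-order likelihood inference, see Pierce and Peters [20].

For normal summands and rules based on partial sums, the pivot is explicit.

**Proposition.** *Let ξ₁ be standard normal, and let ζ be a standard normal variable independent of the observations. For ρ > 1 put v = 1 + ¼ log ρ, a_m = ⌈m/ρ⌉ and*

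$$Z_m=v^{-1/2}\big\{Y(a_m,m)+\sqrt{v-v(a_m,m)}\;\zeta\big\}.$$

*For every stopping rule N and all events A_m ∈ σ(S_j : a_{m+1} ≤ j ≤ m),*

$$\sup_B|\Pr(Z_N\in B)-\Phi(B)|\le\sum_m\Pr(\{N\le m\}\triangle A_m).$$

**(Proof)** By (1.3), Z_m and Z_{m+1} are standard normal, and both have covariance √(j/v) with S_j for a_{m+1} ≤ j ≤ m. All these variables are jointly normal, so Pr(A_m, Z_m ∈ B) = Pr(A_m, Z_{m+1} ∈ B). Take expectations in

$$1_B(Z_{N\wedge n})=1_B(Z_n)+\sum_{m<n}1\{N\le m\}\,\{1_B(Z_m)-1_B(Z_{m+1})\},$$

replace {N ≤ m} by A_m, and let n → ∞. ∎

## §3. Examples of stopping rules

Many rules have the form

N = the first m ≥ n₀ such that Γ_m occurs,

where the event Γ_m is symmetric in X₁, …, X_m. In (2.1), take the union of the Γ_j with max{n₀, m − k(m)} ≤ j ≤ m. This union is contained in {N ≤ m}. On the difference, N < m − k(m) and Γ_m fails. Hence, if m − k(m) ≤ n₁ for all m ≤ n₂, then

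$$\delta_k(N)\le n_2\sum_{n_0\le m<n_1}\Pr(\Gamma_m)+\sum_{m>n_2}\Pr(\Gamma_m^c). \tag{3.1}$$

In this section the positive constants c and C may depend on the model, but not on d or t.

**1. Renewal and inverse sampling.** For positive lifetimes, let N be the first m with X₁ + … + X_m > t. This is the reliability experiment of [16], continued to the end of the lifetime in progress. The event {N ≤ m} is symmetric, so N has memory 0, with no moment assumption. The same holds for sampling until a given number of observations have fallen in a set of positive probability. Theorem 2 gives exact coverage for local means of the lifetime density and for the reliability Pr(X₁ > x).

**2. Fixed-width rules (Carroll [5]; see also [16, §3]).** Let K be a bounded probability density with mean zero and finite second moments. Let f be bounded, with bounded continuous second derivatives and f(x) > 0. Let f̂_m be the Parzen–Rosenblatt estimator at x with h_m = m^{−r/p}, where p/(p+4) ≤ r < 1. For a constant c₀ > 0, take

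$$\Gamma_m=\{mh_m^p\ge c_0d^{-2}\hat f_m\},\qquad n_0=\lceil d^{-1/(1-r)}\rceil .$$

Put ν = c₀f(x)/d² and τ = ν^{1/(1−r)}, so that Γ_m = {f̂_m/f(x) ≤ (m/τ)^{1−r}}. Apply Theorem 2 to the cube in Remark 2, with a nonrandom h = O(τ^{−r/p}). We claim that, for small d, the coverage error is at most

$$\delta_k(N)\le\exp(-c\,d^{-2/3}). \tag{3.2}$$

Indeed, q = O(τ^{−r}), so k(m) ≥ 2ητ on [τ/2, 2τ], where η = cν^{−1/3}. Thus (3.1) applies with n₁ = (1 − η)τ and n₂ = (1 + η)τ. The bias of f̂_m is O(m^{−2r/p}) = O(m^{−(1−r)/2}), which is o(η) for m ≥ τ/2. Bernstein's inequality gives

$$\Pr(|\hat f_m-E\hat f_m|>y)\le2\exp(-cm^{1-r}y^2),\qquad 0<y\le1 .$$

Each probability in (3.1) with m ≥ τ/2 requires a deviation of at least cη. It is therefore at most 2 exp{−c(m/τ)^{1−r}ν^{1/3}}. Each probability with n₀ ≤ m < τ/2 requires a deviation of constant size, and is at most 2 exp(−c/d). Summing proves (3.2).

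**3. Smooth boundaries.** Let u be a bounded vector-valued function, and let ψ be a Borel function that is positive and Lipschitz near Eu(X₁). Take

$$\Gamma_m=\Big\{m\,\psi\Big(m^{-1}\sum_{j\le m}u(X_j)\Big)\ge t\Big\},\qquad n_0=\lceil t^{1/3}\rceil .$$

Rules of the Chow–Robbins type [6] and first-passage rules with positive drift have this form. Repeat the preceding argument with τ = t/ψ(Eu(X₁)), η = cτ^{−1/3} and Hoeffding's inequality. For k(m) = m^{2/3} and large t, it gives δ_k(N) ≤ exp(−ct^{1/3}).

**4. Other rules.** Consider a group sequential rule whose looks lie between n and ρn, and whose decision at each look is symmetric in the available data. It has memory k(m) = (1 − 1/ρ)m. Here S_N/√N need not be even asymptotically normal [2], but Theorem 3 supplies exact pivots. For normal data and boundaries on the partial sums, the Proposition gives an exact interval for the mean that uses neither the boundaries nor the times of the looks. For ρ = 5 it is about 18% longer than the naive interval.

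We make no claim of a small defect for the rule of Davies and Wegman [8], or for rules based on (1.1) with varying bandwidths.

## §4. Proofs of the theorems

Unless stated otherwise, C and c are now absolute positive constants. For laws on ℝ with quantile functions Q₁ and Q₂, let 𝒲 = ∫₀¹|Q₁ − Q₂| be their Wasserstein distance. We use three known bounds.

**(F1)** 𝒲(S_n, N(0,n)) ≤ C E|ξ₁|³. See Goldstein [13].

**(F2)** Let y₁, …, y_n have sum zero and not all vanish. If T is the sum of a sample drawn from them without replacement, then

$$\mathcal W\big(T,N(0,\operatorname{Var}T)\big)\le C\sum|y_j|^3\Big/\sum y_j^2 .$$

See [13]. Ties follow by continuity. If the sample or its complement has at most two elements, the bound follows from 𝒲 ≤ 2√(Var T).

**(F3)** Under Condition G, for y > 0,

$$\Pr\big(\max_{j\le n}|S_j|>y\big)\le Cn\mu y^{-4}+C\exp(-cy^2/n).$$

This is the Fuk–Nagaev inequality [12] combined with Etemadi's maximal inequality.

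Fix integers 1 ≤ m₀ < m₁ < … and ℓ ≥ 2. Put b_i = m_{i+ℓ}, and define σ_i ∈ (0,1) by

$$\sigma_i^2=\frac{\sqrt{m_i}-\sqrt{m_{i-1}}}{\sqrt{m_i}+\sqrt{m_{i-1}}}=\tanh\Big(\frac14\log\frac{m_i}{m_{i-1}}\Big).$$

All our grids will satisfy

$$\sum_{i\ge0}\big\{m_i^{-1/2}+|\sigma_{i+\ell+1}-\sigma_{i+1}|\big\}<\infty, \tag{4.1}$$

$$m_{i+1}\le b_i-k(b_i)\qquad(i\ge0). \tag{4.2}$$

For a vector w of b_i observations, let S_m(w) be the sum of g over its first m coordinates. The block version of (1.2) is

$$Y_i(w)=\frac{S_{m_i}(w)}{\sqrt{m_i}}+\sum_{j=i+1}^{i+\ell}\frac{S_{m_j}(w)-S_{m_{j-1}}(w)}{\sqrt{m_j}+\sqrt{m_{j-1}}}.$$

Under the product law P^{b_i} its variance is 1 + σ²_{i+1} + … + σ²_{i+ℓ}. By (4.1), this converges to a limit v.

**Lemma 1.** *Assume Condition G and (4.1). There is a random sequence* **w** = (w₀, w₁, …) *with the following properties.*

*(a) w_i has law P^{b_i}.*

*(b) The first b_i coordinates of w_{i+1} are obtained from w_i by permuting its first m_{i+1} coordinates.*

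*(c) E|Y_{i+1}(w_{i+1}) − Y_i(w_i)| ≤ C√(μ/m_i) + |σ_{i+ℓ+1} − σ_{i+1}|.*

*Consequently Z = v^{−1/2} lim Y_i(w_i) exists almost surely and in L¹, and has law Φ.*

**(Proof)** Draw w₀ from P^{b₀}. Suppose that w_i has been constructed, and write a = m_i and a′ = m_{i+1}. With partial sums taken along w_i, put

$$B=\frac{S_{a'}}{\sqrt{a'}}-\frac{S_a}{\sqrt a}-\frac{S_{a'}-S_a}{\sqrt a+\sqrt{a'}}
=\lambda\Big\{S_{a'}-S_a-\frac{a'-a}{a'}S_{a'}\Big\}, \tag{4.3}$$

where λ = √(a′/a)/(√a + √a′) ≤ a^{−1/2}.

Let 𝒪 be the σ-field generated by the functions of w_i that are symmetric in its first a′ coordinates. Let y₁, …, y_{a′} be the values of g at those coordinates, centered at their average, and let s² = Σy_j²/(a′ − 1). Given 𝒪, the coordinates are in uniformly random order. Thus B/λ is conditionally the sum of a sample of size a′ − a drawn without replacement from the y_j, and

$$E(B\mid\mathcal O)=0,\qquad \operatorname{Var}(B\mid\mathcal O)=\lambda^2\frac{(a'-a)a}{a'}s^2=\sigma_{i+1}^2s^2 .$$

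Let G be the conditional distribution function of B given 𝒪. With a new uniform variable U′, put

$$R=G(B-)+U'\{G(B)-G(B-)\}.$$

Then R is uniform and independent of 𝒪, and B = G^{−1}(R) almost surely.

We form w_{i+1} in two steps. First, apply a new uniform random permutation to the first a′ coordinates of w_i. The resulting vector w′ has law P^{b_i}. Its conditional law given (w_i, U′) is 𝒪-measurable, so w′ is independent of R.

Second, append a block of b_{i+1} − b_i observations. Let F denote the sum of g over such a block, divided by √b_{i+1} + √b_i. Let Q be the quantile function of F for an i.i.d. block. Using new randomness, draw the block from the conditional law of an i.i.d. block given F = Q(1 − R). The block is then i.i.d. with law P and independent of w′. This proves (a) and (b).

The permutation leaves S_m unchanged for a′ ≤ m ≤ b_i. Hence

$$Y_{i+1}(w_{i+1})-Y_i(w_i)=F+B. \tag{4.4}$$

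Put ζ = Φ^{−1}(R), so that Φ^{−1}(1 − R) = −ζ. Since Var F = σ²_{i+ℓ+1} and E|ξ₁|³ ≤ √μ, (F1) gives

$$E|F+\sigma_{i+\ell+1}\zeta|\le C\sqrt{\mu/a}. \tag{4.5}$$

On {s² ≥ ½} we have Σy_j² ≥ a′/4. There (F2) and |s − 1| ≤ |s² − 1| give

$$E\big(|B-\sigma_{i+1}\zeta|\ \big|\ \mathcal O\big)\le \frac{C\lambda}{a'}\sum_j|y_j|^3+|s^2-1| .$$

On {s² < ½} the left side is at most s + 1 ≤ 4|s² − 1|. Also EΣ|y_j|³ ≤ 8a′√μ, Es² = 1 and Var s² ≤ 2μ/a′. Therefore

$$E|B-\sigma_{i+1}\zeta|\le C\sqrt{\mu/a}. \tag{4.6}$$

Relations (4.4)–(4.6) prove (c).

By (4.1), the increments of Y_i(w_i) are summable in L¹, which gives the convergence. By (a), Y_i(w_i) is a weighted sum of standardized i.i.d. variables. Its largest weight is m_i^{−1/2} → 0 and its variance tends to v. The central limit theorem identifies the law of Z. ∎

We next embed the observed sample in such a sequence. Let i(m) = min{i : b_i ≥ m}, and put

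$$\tilde S_m(\mathbf w)=S_m(w_{i(m)}).$$

Let Π_i(w, ·) be a regular conditional law of the whole sequence **w** given w_i = w.

Given X₁, …, X_N, put I = i(N). Complete the sample to length b_I with simulated independent observations from P, and draw **w*** from Π_I at the completed vector. All the randomness can be generated from U. The procedure uses the stopped sample but not the rule. The I-th term of **w*** is almost surely the completed vector, so

$$\tilde S_N(\mathbf w^*)=S_N\quad\text{a.s.} \tag{4.7}$$

**Lemma 2.** *Assume also (4.2). For every stopping rule N and every measurable set 𝒢 of sequences,*

$$|\Pr(\mathbf w^*\in\mathcal G)-\Pr(\mathbf w\in\mathcal G)|\le\delta_k(N).$$

**(Proof)** We may assume that δ_k(N) < ∞. Since N is a stopping time, the joint law of I and the completed vector is that of (I, X^{b_I}). Thus

$$\Pr(\mathbf w^*\in\mathcal G)=\sum_iE\big[1\{I=i\}\,\Pi_i(X^{b_i},\mathcal G)\big]. \tag{4.8}$$

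Note that {I ≤ i} = {N ≤ b_i}. Let A_i ∈ 𝓗_{b_i} attain the minimum in (2.1). Let E₀ = A₀. For i ≥ 1, let E_i consist of the vectors in A_i whose first b_{i−1} coordinates do not form a vector in A_{i−1}.

By (4.2), A_{i−1} is invariant under permutations of the first m_i coordinates. Lemma 1(b) therefore gives

$$\{w_i\in E_i\}=\{w_i\in A_i,\ w_{i-1}\notin A_{i-1}\}.$$

Since N and δ_k(N) are finite, Pr(w_i ∈ A_i) = Pr(X^{b_i} ∈ A_i) → 1. Hence there is almost surely a first index i with w_i ∈ A_i, and at that index w_i ∈ E_i. It follows that

$$\Pr(\mathbf w\in\mathcal G)\le\sum_i\Pr(w_i\in E_i,\ \mathbf w\in\mathcal G)=\sum_iE\big[1_{E_i}(X^{b_i})\,\Pi_i(X^{b_i},\mathcal G)\big]. \tag{4.9}$$

Suppose that X^{b_i} ∈ E_i and I ≠ i. Then either X^{b_i} ∈ A_i and I > i, or X^{b_{i−1}} ∉ A_{i−1} and I ≤ i − 1. Summed over i, the probabilities of these events total at most δ_k(N). Comparing (4.8) and (4.9), we obtain

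$$\Pr(\mathbf w\in\mathcal G)\le\Pr(\mathbf w^*\in\mathcal G)+\delta_k(N).$$

The same inequality for the complement of 𝒢 completes the proof. ∎

**Lemma 3.** *Let u = ⌈μ⌉, m_i = u(i+1)³ and ℓ = 2. Then (4.1) and (4.2) hold for k(m) = (μm²)^{1/3}, and v = 1. For n > b₀,*

$$E\sup_{m\ge n}\Big|\frac{\tilde S_m(\mathbf w)}{\sqrt m}-Z\Big|\le C\Big(\frac\mu n\Big)^{1/6}\sqrt{\log\frac{en}\mu}. \tag{4.10}$$

**(Proof)** With j = i + 3,

$$b_i-m_{i+1}=u(3j^2-3j+1)\ge uj^2\ge k(b_i),$$

which is (4.2). The sequence σ_i decreases and σ_i² ≤ 1/i. This gives (4.1) and v = 1. Summing Lemma 1(c), we get for i ≥ 1

$$E\sup_{j\ge i}|Y_j(w_j)-Z|\le Ci^{-1/2}. \tag{4.11}$$

For j ≥ 1 define, with sums taken along w_j,

$$H_j=m_j^{-1/2}|S_{m_j}|,\qquad T_j=m_j^{-1/2}\max_{m_j\le m\le b_j}|S_m-S_{m_j}| .$$

Compare both S_m/√m and Y_j with S_{m_j}/√m_j. Since 1 − √(m_j/b_j) ≤ 3/j, we find for b_{j−1} < m ≤ b_j that

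$$|\tilde S_m/\sqrt m-Y_j(w_j)|\le3T_j+3H_j/j. \tag{4.12}$$

As EH_j² = 1,

$$E\sup_{j\ge i}H_j/j\le\Big(\sum_{j\ge i}j^{-2}\Big)^{1/2}\le Ci^{-1/2}.$$

Next, b_j − m_j ≤ Cuj² and m_j ≥ uj³. By (F3), Pr(T_j > y) ≤ C(yj)^{−4} + C exp(−cy²j). Therefore

$$\Pr\big(\sup_{j\ge i}T_j>y\big)\le Cy^{-4}i^{-3}+C(1+y^{-2})e^{-cy^2i}.$$

Integrate this over y ≥ A√(log(ei)/i), where A is a large absolute constant. The result is

$$E\sup_{j\ge i}T_j\le C\sqrt{\log(ei)/i}.$$

Finally take i = i(n) ≥ 1. Since u(i+2)³ < n ≤ u(i+3)³ and μ ≤ u ≤ 2μ, this index is comparable to (n/μ)^{1/3}. Now (4.10) follows from (4.11) and (4.12). ∎

**Proof of Theorem 1.** Use the grid of Lemma 3 and define Z_N = Z(**w***), with value zero if the limit does not exist. Lemmas 1 and 2 give (2.2).

By (4.7), the event in (2.3) implies

$$\sup_{m\ge n}|\tilde S_m(\mathbf w^*)/\sqrt m-Z(\mathbf w^*)|>\varepsilon .$$

For n > b₀, apply Lemma 2, Markov's inequality and (4.10). For μ ≤ n ≤ b₀ ≤ 54μ, the right side of (2.3) exceeds one if C is large enough. ∎

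**Proof of Theorem 2.** *Construction.* For each q ∈ (0,1), apply Lemmas 1 and 3 to the Bernoulli(q) law, with

$$g(y)=\frac{y-q}{\sqrt{q(1-q)}},\qquad \mu=\frac1{q(1-q)} .$$

Put β = Φ(D + ε/2) − Φ(D). By (4.10) there is L > 54, depending only on α and ε, such that

$$\sup_{m\ge L\mu}|\tilde S_m/\sqrt m-Z|\le\varepsilon/2 \tag{4.13}$$

holds with probability at least 1 − β.

The indices m < Lμ involve at most L of the vectors w_i, each of length at most 3Lμ. By Kolmogorov's inequality, with c = L√(3/β),

$$\max_{m<L\mu}|\tilde S_m|\le c\sqrt\mu \tag{4.14}$$

also holds with probability at least 1 − β.

Thus (4.13), (4.14) and |Z| ≤ D + ε/2 hold together with probability at least 1 − α. Since Z has no atoms, we can choose D_q ≤ D + ε/2 so that the set 𝒢_q of sequences satisfying (4.13), (4.14) and |Z| ≤ D_q has probability exactly 1 − α. On 𝒢_q,

$$|\tilde S_m|\le(D+\varepsilon)\sqrt m+c\sqrt\mu\qquad\text{for all }m. \tag{4.15}$$

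Given χ₁, …, χ_N, let φ_q be the conditional probability that the sequence **w***, generated with parameter q, belongs to 𝒢_q. Define

$$\mathcal C=\{q:U<\varphi_q\}.$$

Every binary vector has positive Bernoulli(q) probability, so (4.7) holds conditionally on each sample. Multiplying (4.15) by √(q(1−q)) shows that φ_q = 0 outside (2.5). The set (2.5) is an interval because the left side of its inequality is convex in q′ and the right side is concave.

*Coverage.* Now let q = P(V). Take i.i.d. Bernoulli(q) variables χ_j. Independently, take two independent i.i.d. lists with laws P(· | V) and P(· | V^c). Let X_j be the next unused entry of the first list if χ_j = 1, and of the second list otherwise. Then the X_j are i.i.d. with law P.

Condition on the two lists. For almost all their values, N is a stopping rule for the χ_j. A permutation of χ₁, …, χ_a permutes X₁, …, X_a and leaves all later X_j unchanged. Hence each set in 𝓗_m becomes a set of binary vectors with the same invariance.

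Let A_m attain the minima in (2.1). The conditional defect of N is at most

$$\sum_m\Pr\big(\{N\le m\}\triangle\{X^m\in A_m\}\ \big|\ \text{lists}\big).$$

By Lemma 2, the conditional coverage differs from 1 − α by at most this sum. Taking expectations gives (2.4). ∎

**Proof of Theorem 3.** *Upper bound in (i).* Let (Z_m) be exact for memory k. Constant rules show that each Z_m is standard normal.

For A ∈ 𝓗_m, consider the rule that stops at m if X^m ∈ A, and at m + 1 otherwise. It has memory k, so EZ_N = 0 = EZ_{m+1}. Consequently

$$E\big[(Z_{m+1}-Z_m)\,1_A(X^m)\big]=0\qquad(A\in\mathcal H_m). \tag{4.16}$$

There is nothing to prove if ρ = 1. Otherwise fix 1 < ρ′ < ρ, let a be large, and put b = ⌊ρ′a⌋. For a ≤ j ≤ m ≤ b we have m − k(m) ≤ m/ρ′ ≤ a, so S_j is 𝓗_m-measurable. Repeated use of (4.16) gives

$$E(Z_bS_j)=E(Z_jS_j)=\kappa_j\sqrt j\qquad(a\le j\le b).$$

The coefficients of ξ₁, …, ξ_b in Y(a,b) are positive and nonincreasing. Hence Y(a,b) = Σ_{j=a}^b π_jS_j with π_j ≥ 0. By (1.3), Σπ_j√j = v(a,b). The Cauchy–Schwarz inequality now yields

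$$v(a,b)\min_{a\le j\le b}\kappa_j\le E\{Z_bY(a,b)\}\le\sqrt{v(a,b)} .$$

Since (√j − √(j−1))² ∼ 1/(4j), we have v(a,b) → 1 + ¼ log ρ′ as a → ∞. Letting ρ′ ↑ ρ proves that the efficiency is at most (2.6).

*Lower bound in (i).* For ρ = ∞, take Z_m = Φ^{−1}(U). For ρ < ∞, any grid satisfying (4.1) and (4.2) gives an exact statistic Z_N = Z(**w***), by Lemmas 1 and 2.

To compute its efficiency, take N = m and i = i(m) ≥ 1, and let w be the completed sample. As m → ∞, the difference Z_m − Y_i(w)/√v tends to zero in L¹. It is bounded in L⁴, so it also tends to zero in L². The weights in Y_i are positive, and hence

$$\operatorname{Cov}(Y_i(w),S_m)\ge\operatorname{Cov}(Y_i(w),S_{b_{i-1}})=\sqrt{b_{i-1}} .$$

The efficiency is therefore at least

$$v^{-1}\liminf_{i\to\infty}\,b_{i-1}/b_i. \tag{4.17}$$

Suppose that 1 < ρ < ∞. Choose θ with θ^{ℓ−1} > ρ, and put m_i = ⌈Mθ^i⌉. For large M this sequence is strictly increasing and satisfies (4.2). Also σ_i² = tanh(¼ log θ) + O(1/m_i). Thus (4.1) holds, and v ≤ 1 + (ℓ/4) log θ. By (4.17), the efficiency is at least

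$$\theta^{-1}\{1+(\ell/4)\log\theta\}^{-1}.$$

Letting ℓ → ∞ and θ^{ℓ−1} ↓ ρ gives (2.6).

Suppose that ρ = 1. The function

$$\eta(m)=\sup_{j\ge m}\max\Big\{\frac{k(j)}{j-k(j)},\ j^{-1/4}\Big\}$$

is nonincreasing and tends to zero. Take ℓ = 2, m₀ = 1 and m_{i+1} = ⌈m_i(1 + η(m_i))⌉. For b = m_{i+2} we have

$$\frac b{b-k(b)}\le1+\eta(m_{i+1})\le\frac b{m_{i+1}},$$

which is (4.2).

Since m_{i+1} ≥ m_i + m_i^{3/4}, the sequence m_i grows at least like i⁴. Moreover, σ_{i+1} differs by O(m_i^{−1/2}) from {tanh(¼ log(1 + η(m_i)))}^{1/2}, which decreases to zero. Hence (4.1) holds and v = 1. As m_{i+1}/m_i → 1, (4.17) shows that the efficiency is one.

*Part (ii).* Put M_m = E(Z_m | X^m). Both M_m and E(M_{m+1} | X^m) are symmetric functions of X^m. By (4.16) with k = 0, they coincide almost surely. Thus (M_m) is a martingale bounded in L², and it converges in L² to some M_∞.

The ξ_j are orthonormal, so S_m/√m tends to zero weakly in L². Therefore

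$$|\kappa_m|=\big|E(M_mS_m/\sqrt m)\big|\le\|M_m-M_\infty\|_2+\big|E(M_\infty S_m/\sqrt m)\big|\to0 .\qquad∎$$
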